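# Redundant Rules of Pandiagonal Latin Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pandiagonal Latin square of order $N$ is specified by $4N$ `all_different` constraints, one for each row, column and broken diagonal. The counting argument that accounts for all redundancy among such constraints in Sudoku allows three of them to be dropped. We prove that the true maximum is $(3+o(1))\log_2N$, as $N$ grows through the orders coprime to 6. For binary disequalities it is $(\frac32+o(1))N^2\log_2N$. For any fixed number $k\ge3$ of pairwise transversal directions modulo $N$, where $N$ has no prime factor below $k$, the constant 3 becomes $\binom{k-1}2$. The extra redundancy comes from congruences between power sums. For large $N$, these congruences give a complete inference rule for the omitted constraints in every model that keeps one whole direction and omits at most a small constant times $N$ lines.

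## 1 Introduction

How much of a combinatorial design must be inspected before the rest is known to be right? For Sudoku, Demoen and Garcia de la Banda (2012) showed that at most six of the 27 `all_different` constraints can be dropped, and that two counting lemmas find every redundant set. They proposed this as a starting point for a general method of inferring disequalities.

The question was then taken to Latin squares (Demoen and Garcia de la Banda 2013) and to *pandiagonal* Latin squares (Demoen 2013). In the latter, every row, every column and every wrapped diagonal of either slope contains all $N$ symbols. Counting removes three of these $4N$ constraints. We prove that the right answer is about $3\log_2N$, and we identify the inference rule that counting misses.

Following the Sudoku paper, we call the `all_different` constraints *big* and the binary disequalities *small*. We treat any fixed number $k\ge3$ of pairwise transversal directions on an $N\times N$ torus, where $N$ is large and has no prime factor below $k$. Write $g=\binom{k-1}2$. The results are these.

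- The largest redundant set of big constraints has $(g+o(1))\log_2N$ elements (Theorem 5.4).
- The largest redundant set of small constraints has $(g/2+o(1))N^2\log_2N$ elements (Theorem 6.1).
- Suppose that a model keeps one whole direction and omits at most $\gamma N$ lines, for a constant $\gamma=\gamma(k)>0$. Then everything it entails about the cells of the omitted lines follows from the kept disequalities between those cells, from counting, and from $g$ congruences per symbol (Theorem 5.2).

Section 2 fixes terminology, and Section 3 introduces the inference rule. Section 4 uses it to construct large redundant sets. Section 5 proves completeness and the matching upper bound, and classifies the redundant sets of parallel lines. Section 6 deals with small constraints, and Section 7 discusses related work. Completeness and the upper bounds rest on an exact cover theorem, which is proved in the appendices.

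## 2 Terminology

Fix $k\ge3$, and let $N$ have no prime factor below $k$. The *cells* are the elements of $\mathbb Z_N^2$ and the *symbols* are those of $\mathbb Z_N$. A *filling* gives each cell a symbol.

The *directions* are linear forms $\lambda_i(x,y)=a_ix+b_iy$, for $1\le i\le k$. They are *pairwise transversal*: $a_ib_j-a_jb_i$ is invertible modulo $N$ whenever $i\ne j$. The *line* $(i,x)$ consists of the $N$ cells $t$ with $\lambda_i(t)=x$. Two lines of different directions share exactly one cell.

The forms $x,y,x+y$, with $N$ odd, give a jigsaw Sudoku whose regions are broken diagonals. The forms $x,y,x+y,x-y$, with $\gcd(N,6)=1$, give pandiagonal Latin squares. These exist for no other order (Hedayat 1977).

Each line carries one big constraint, or equivalently $\binom N2$ small ones. A set of constraints is *redundant* if every filling that satisfies the other constraints satisfies these too. The domain constraints are never dropped.

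The full problem has a solution. Modulo each prime $p\mid N$ there are $p+1>k$ pairwise non-proportional forms. The Chinese remainder theorem therefore gives a form $\lambda_0$ transversal to all the $\lambda_i$, and $t\mapsto\lambda_0(t)$ is a solution.

Logarithms are binary, $\|u\|$ is the sum of the absolute values of the coordinates of $u$, and $\tilde O$ hides a fixed power of $\log N$. Constants depend on $k$ but not on the forms. Except where an explicit bound is given, $N$ is sufficiently large in terms of $k$.

## 3 A Representation of Violated Constraints

For an integer array $f$ on the cells, let $\pi f$ be the vector of its line sums. Given a filling, let $f_c$ be the 0/1 array of the cells that hold $c$. The *excess* of $c$ is
$$e_c=\pi f_c-\mathbf 1 .$$
We have $e_c\ge-1$ and $\sum_ce_c=0$. The big constraint of a line $\ell$ holds exactly when $e_c(\ell)=0$ for all $c$.

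An integer vector $u$ on the lines has *moments*
$$\mu_{i,d}(u)=\sum_xu(i,x)\,x^d ,$$
taken in $\mathbb Z$ for $d=0$ and in $\mathbb Z_N$ for $d\ge1$.

For $1\le d\le k-2$, the powers $\lambda_1^d,\dots,\lambda_{d+1}^d$ are a basis of the binary forms of degree $d$ over $\mathbb Z_N$. Indeed, their coefficient determinant is $\prod_r\binom dr\prod_{i<j\le d+1}(a_ib_j-a_jb_i)$, which is invertible. So for $i\ge d+2$ we can write $\lambda_i^d=\sum_{j\le d+1}\alpha_{ijd}\lambda_j^d$. Define
$$\sigma_{i,0}=\mu_{i,0}-\mu_{1,0}\quad(i\ge2),\qquad 
\sigma_{i,d}=\mu_{i,d}-\sum_{j\le d+1}\alpha_{ijd}\,\mu_{j,d}\quad(1\le d\le i-2).$$
Together these form the *syndrome* $\sigma(u)$, an element of $\Gamma=\mathbb Z^{k-1}\times\mathbb Z_N^{\,g}$. Let $\Lambda$ be the kernel of $\sigma$.

**Lemma 3.1 (moment rule).** *Every vector $\pi f$ lies in $\Lambda$. So does the excess of every symbol in every filling.*

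**Proof.** We have $\mu_{i,d}(\pi f)=\sum_tf(t)\lambda_i(t)^d$, which gives the first claim. Applying it to one symbol of a solution shows that $\mathbf 1\in\Lambda$. ■

For pandiagonal squares, the three congruences are
$$\mu_{3,1}=\mu_{1,1}+\mu_{2,1},\qquad \mu_{4,1}=\mu_{1,1}-\mu_{2,1},\qquad \mu_{3,2}+\mu_{4,2}=2\mu_{1,2}+2\mu_{2,2}.$$
In general, the definition of $\sigma$ gives the following.

> $(\ast)$ If $u\in\Lambda$ vanishes in directions $1,\dots,i-1$, then $\mu_{i,d}(u)=0$ for $0\le d\le i-2$.

Lemma I.1 shows that $\Lambda$ is exactly the image of $\pi$. Hence every rational linear relation between lines comes from the fact that each direction covers the board once. These relations have dimension $k-1$. Counting in the manner of the Sudoku lemmas expresses an omitted line as a linear combination of kept ones, so it removes at most $k-1$ lines, and never two parallel ones.

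## 4 Two Positive Lemmas

Call a set $T\subseteq\mathbb Z_N$ *$D$-rigid* if it can be ordered so that the following holds. Whenever a nonzero integer vector $e$ on $T$ satisfies
$$e\ge-1,\qquad\sum_xe(x)=0,\qquad\sum_xe(x)x^d\equiv0\pmod N\quad(1\le d\le D),\tag{1}$$
its first nonzero coordinate is negative.

**Lemma 4.1.** *Let $i\ge3$ and let $T$ be $(i-2)$-rigid. The big constraints of directions $1,\dots,i-1$, together with those of the lines $(i,x)$ for $x\notin T$, entail all of direction $i$.*

**Proof.** By Lemma 3.1 and $(\ast)$, each $e_c(i,\cdot)$ satisfies (1) with $D=i-2$. Suppose that they are not all zero, and take the first $x\in T$ at which one is nonzero. Then all the numbers $e_c(i,x)$ are nonpositive and one is negative. But their sum is zero. ■

For example, $\{0,1,2,4,\dots,2^m\}$ in decreasing order is 1-rigid when $N>(m+1)2^m$. The sum $\sum e(x)x$ is smaller than $N$ in absolute value, so it is zero. A positive coefficient at $2^j$ cannot be cancelled by coefficients $\ge-1$ at the smaller elements. Directions can be renumbered, so rows $0,1,2,4,8,16$ of a pandiagonal square of order above 80 need no checking.

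This example gives about $\log N$ lines. The next lemma gains that many from each congruence.

**Lemma 4.2.** *For fixed $D\ge1$ there is a $D$-rigid set of size $(D-o(1))\log N$.*

**Proof.** Put $n=\lfloor\log N\rfloor$, $b=\lceil n^{1/2}\rceil$, $a=\lceil n^{1/4}\rceil$ and $B=n^2$. Note that $2^a$ outgrows every fixed power of $n$. Let $T$ consist of the integers
$$2^{bh}B^\tau+r2^r,\qquad 1\le\tau\le D,\quad D\le h\le\frac n{b\tau}-1,\quad b(h-\tau)+a\le r\le bh-a .$$
We call $h$ the *level* and $\tau$ the *cluster* of such a point. The point lies strictly between $2^{bh}B^\tau$ and $2^{bh}(B^\tau+1)$, and the latter is less than $2^{b(h+1)}\le N$. So the points are distinct modulo $N$. Each $\tau$ contributes $(n/(b\tau)-O(1))(b\tau-2a+1)=(1-o(1))n$ of them.

Order $T$ by decreasing $h$, then by decreasing $r$, breaking ties arbitrarily. Let $e$ satisfy (1), so that $\|e\|\le2|T|\le2Dn<B$. Suppose that its first nonzero coordinate, at $(h,\tau,r)$, is positive.

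Let $j\le D$ be the largest integer with $jb(h+1)\le n$. The clusters of level $h$ are $1,\dots,j$. For $d\le j$,
$$\Big|\sum_xe(x)x^d\Big|\le2Dn\,(2^{bh}\cdot2B^D)^j<2^{jb(h+1)}\le N ,$$
so these sums vanish as integers. Therefore
$$\sum_xe(x)\,q(x/2^{bh})=0\quad\text{for every real polynomial $q$ of degree at most $j$.}\tag{2}$$

Put $\delta=2^{r-bh}\le2^{-a}$, and divide all points by $2^{bh}$. A point of level $h$ and cluster $\omega$ in the support of $e$ becomes $B^\omega+y$ with $0<y\le n\delta$. A point of lower level becomes at most $2B^D2^{-b}$.

Let $E_\omega$ be the sum of $e$ over cluster $\omega$ of level $h$. Taking $q(z)=z$ in (2) shows that the integer $\sum E_\omega B^\omega$ is $o(1)$, hence zero. Since $|E_\omega|<B$, every $E_\omega$ is zero.

Let $\nu\le\tau$ be the least positive integer with $b(h-\nu)+a\le r$. The clusters $\omega<\nu$ of level $h$ come before $(h,\tau,r)$ in our order, so $e$ vanishes on them. Define $q$, of degree $j$, by $q(0)=0$ and
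$$q'(z)=\Big(\frac z{B^\tau}\Big)^{\nu-1}\prod_{\nu\le\omega\le j,\ \omega\ne\tau}\frac{z-B^\omega}{B^\tau-B^\omega}.$$
Its coefficients are bounded by $n^{O(1)}$, and it is divisible by $z^\nu$. So the lower levels contribute at most $n^{O(1)}2^{-b\nu}\le n^{O(1)}2^{-a}\delta=o(\delta)$ to (2), in absolute value.

At level $h$, expand $q$ around each $B^\omega$. The constant terms cancel because $E_\omega=0$. The terms of degree at least two contribute $n^{O(1)}\delta^2=o(\delta)$. Linear terms occur only in cluster $\tau$, where their sum is at least
$$2^{-bh}\Big(r2^r-\sum_{r'=1}^{r-1}r'2^{r'}\Big)=2^{-bh}(2^{r+1}-2)\ge\delta .$$
This contradicts (2). ■

**Theorem 4.3.** *There is a redundant set of $(g-o(1))\log N$ big constraints.*

**Proof.** In each direction $i\ge3$, omit the $(i-2)$-rigid set of Lemma 4.2. Lemma 4.1 restores directions $3,\dots,k$ in turn, and $\sum_{i=3}^k(i-2)=g$. ■

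## 5 Completeness of the Moment Rule

To show that nothing more can be inferred, we must build fillings with prescribed defects. We phrase this as an exact cover problem.

An *entry* is a pair $(t,c)$ of a cell and a symbol. It occupies $k+1$ *slots*: the cell $t$, and the pairs $(\ell,c)$ with $t\in\ell$. An *exact cover* of a set $W$ of slots is a set of entries that occupies each slot of $W$ once and occupies no other slot.

We identify a set of slots with its indicator vector. An integer vector $w$ on the slots is *admissible* if

- **(A1)** $\sum_{t\in\ell}w(t)=\sum_cw(\ell,c)$ for every line $\ell$, and
- **(A2)** $w(\cdot,c)\in\Lambda$ for every symbol $c$.

The admissible vectors form a group, which contains the set of slots of any entry.

Finally, a *unit* is a line or a symbol. The line $\ell$ contains its cells and the slots $(\ell,c)$ for all $c$. The symbol $c$ contains the slots $(\ell,c)$ for all $\ell$.

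**Theorem 5.1.** *There is $\gamma_0=\gamma_0(k)>0$ such that the following holds for large $N$. Let $W$ be an admissible set of slots. Suppose that at most $\gamma_0N$ units, called* closed, *contain no slot of $W$. Suppose also that every other unit, called* open, *contains at most $\gamma_0N$ slots outside $W$. Then $W$ has an exact cover.*

The proof occupies Appendices I–III. Put $\gamma=\gamma_0/(k+1)$.

Let $S$ be a set of omitted lines, and let $P$ assign a symbol to every cell on a line of $S$. Define $e_c^P(\ell)$ as the number of occurrences of $c$ on $\ell$ minus one if $\ell\in S$, and as zero otherwise.

**Theorem 5.2.** *Let $N$ be large and $|S|\le\gamma N$. Assume that some direction has no line in $S$, or that $P$ uses no symbol more than $\gamma N$ times. Then $P$ extends to a filling that satisfies all kept big constraints if and only if*

1. *$P$ repeats no symbol on a kept line, and*
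2. *$e^P_c\in\Lambda$ for every symbol $c$.*

**Proof.** In any such extension $e_c=e^P_c$, so both conditions are necessary.

Assume that they hold. If some direction has no line in $S$, then condition 2 makes $e_c^P$ sum to zero in every direction, so $c$ occurs at most $|S|$ times. Under either assumption, then, no symbol occurs more than $\gamma N$ times.

Let $W$ consist of the empty cells and the pairs $(\ell,c)$ such that $\ell$ is kept and does not yet contain $c$. Condition 1 gives (A1). If $P_c$ is the array of the occurrences of $c$, then
$$W(\cdot,c)=\mathbf 1-\pi P_c+e^P_c ,$$
so condition 2 gives (A2).

The lines of $S$ are closed. A kept line has at most $2|S|$ slots outside $W$, and a symbol has at most $|S|+k\gamma N$. Theorem 5.1 supplies the missing entries. ■

So, in a model that keeps a direction and omits at most $\gamma N$ lines, an omitted constraint is entailed exactly when conditions 1 and 2 imply it. This holds for big and small constraints alike.

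### 5.1 A Negative Lemma

The counterexamples in the Sudoku paper misplace only the symbols 4 and 5. Two symbols suffice for our upper bounds as well. We view a set of small constraints as a graph on the cells.

**Lemma 5.3.** *Let $e\in\Lambda$ be nonzero, with coordinates in $\{0,\pm1\}$ and with support $S$ of size $m\le\sqrt N$. If a set $E$ of small constraints contains a matching of size $3km$ on each line of $S$, then $E$ is not redundant.*

**Proof.** For each $\ell\in S$ in turn, choose a pair from its matching. Avoid the cells that lie on another line of $S$, or on a line through a cell chosen earlier. This excludes fewer than $3km$ cells of $\ell$, so a pair is available. Write 4 in both its cells if $e(\ell)=1$, and 5 in both otherwise.

Now fill the rest of the lines of $S$, one line at a time. Use the other $N-2$ symbols, and never repeat one of them on any line.

When the turn of $\ell$ comes, it has $N-O(m)$ empty cells and equally many symbols to place. Every line through an empty cell has at most $m+2$ filled cells, so the cell is barred from $O(m)$ symbols. Each symbol to be placed has occurred at most $m$ times, so it is barred from $O(m)$ cells. Hall's theorem lets us fill $\ell$.

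The resulting $P$ has $e_4^P=e$, $e_5^P=-e$ and $e_c^P=0$ for all other $c$. It uses no symbol more than $2m$ times. By Theorem 5.2 it extends to a filling that violates only the $m$ chosen small constraints. ■

For instance, $1+5+6=2+3+7$ and $1^2+5^2+6^2=2^2+3^2+7^2$. So in a large pandiagonal square, rows $1,2,3,5,6,7$ do not form a redundant set, although rows $0,1,2,4,8,16$ do.

### 5.2 The Largest Redundant Set of Big Constraints

Let $m_0$ be the least positive integer with $2^{m_0}>(m_0+1)^kN^g$. Then $m_0=g\log N+O(\log\log N)$.

**Theorem 5.4.** *For large $N$, no set of $m_0$ big constraints is redundant. The largest redundant set of big constraints has $(g+o(1))\log N$ elements.*

**Proof.** The syndromes of the subsets of $m_0$ given lines take at most $(m_0+1)^kN^g$ values. Two different subsets therefore have the same syndrome, and Lemma 5.3 applies to their difference. The lower bound is Theorem 4.3. ■

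Since $m_0<\gamma N$, Theorems 5.2 and 5.4 together characterize redundancy for all sets of lines that leave one direction intact.

### 5.3 A Full Classification for Parallel Lines

When the omitted lines do not cross, the criterion is purely arithmetical.

**Corollary 5.5.** *For large $N$, the set of lines $\{(i,x):x\in T\}$ fails to be redundant exactly when there are $N$ integer vectors on $T$, not all zero, that sum to zero and each satisfy (1) with $D=k-2$.*

**Proof.** Renumber the directions so that $i=k$. If the set is not redundant, the excesses of a counterexample are such vectors, by $(\ast)$.

Conversely, let such vectors $e_c$ be given. Extended by zero, they lie in $\Lambda$. By Theorem 5.4 we may assume $|T|<m_0$. Fill the omitted lines one at a time, placing $1+e_c(x)$ copies of $c$ on $(k,x)$ and avoiding repeats on kept lines.

Each symbol is used $|T|$ times in all. A cell is thus barred from $O(|T|^2)$ copies, and a copy from $O(|T|)$ cells, so Hall's theorem applies to every line. Theorem 5.2 completes the counterexample. ■

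## 6 Redundant Small Constraints

Small constraints can be dropped from many lines at once. Asymptotically, this freedom gains nothing.

**Theorem 6.1.** *The largest redundant set of small constraints has $(g/2+o(1))N^2\log N$ elements.*

**Proof.** Different lines share no small constraint, so Theorem 4.3 gives the lower bound.

Let $E$ be redundant. By the proof of Theorem 5.4, fewer than $m_0$ lines carry a matching of $E$ of size $3km_0$.

Next, put $r=2g+1$. Any $\lceil\sqrt N\rceil$ lines have $\Omega(N^{g+1/2})$ subsets of size $r$, and these subsets have only $O(N^g)$ syndromes. Such lines therefore support a nonzero $\{0,\pm1\}$-vector of $\Lambda$ with at most $2r$ nonzero coordinates. By Lemma 5.3, fewer than $\lceil\sqrt N\rceil$ lines carry a matching of $E$ of size $6kr$.

A graph on $N$ vertices with no matching of size $\nu$ has at most $2\nu N$ edges. Summing over the $kN$ lines gives
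$$|E|\le m_0\binom N2+\lceil\sqrt N\rceil\cdot6km_0N+kN\cdot12krN=m_0\binom N2+O(N^2).\qquad■$$

## 7 Discussion and Conclusion

Jeřábek (2013) explained the Sudoku classification in terms of linear algebra and matroids; see also Schweer (2022). Linear dependence also underlies general bounds on irredundant constraint sets, such as that of Brakensiek, Guruswami and Putterman (2026). The closest predecessor of this paper is Demoen (2013), who lifts the Latin square redundancy result to pandiagonal squares and establishes the limits of that lifting. We know of no earlier determination of the order of growth. Lemma 4.1 goes beyond linear dependence because it combines congruences with the fact that counts are nonnegative.

The congruences themselves are classical. The linear one is Euler's argument against transversals in cyclic squares of even order. The quadratic one is due to Pólya (1918), and the corresponding lattice appears in the work of Bowtell and Keevash (2021) on toroidal queens. The pigeonhole step in Theorem 5.4 is the usual bound for sets with distinct subset sums.

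Theorem 5.1 belongs to a large family of absorption results. Related ones concern single transversals of group tables (Müyesser and Pokrovskiy 2022; arXiv:2612.44549) and resolutions of regular hypergraphs (arXiv:2612.35504). We prove the version we need, which allows closed units and modular obstructions.

Its outline, and the splitting and elimination stages in Lemma II.3, come from Keevash (2024). That proof builds on Delcourt and Postle (2024) and on the regularity boosting of Glock, Kühn, Lo and Osthus (2023). We also use the networks of Beneš (1964) and the random routing of Valiant (1982). The parts specific to our problem are Appendix I and Lemma II.1.

The moment rule is sound for every order allowed in Section 2, but our completeness proof and upper bounds need large $N$. We also have not proved completeness for arbitrary models. If lines of every direction are omitted, one symbol may occupy a large part of those lines, and Theorem 5.2 does not cover that case. It would be interesting to remove this restriction, and to let $k$ grow with $N$.

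## Appendix I: Arrays with Prescribed Line Sums

Put $\gamma_1=1/(k2^{k+1})$. Throughout this appendix, $F$ is any set of at most $\gamma_1N$ lines.

**Lemma I.1.** *Every $u\in\Lambda$ is the vector of line sums of a list of $\tilde O(\|u\|)$ signed cells, exactly $|u(\ell)|$ of which lie on each $\ell\in F$.*

**Proof.** We first ignore $F$. In the integer group ring of $\mathbb Z_N$, write $\langle h\rangle=[h]-[0]$. A *$d$-difference* is an element $\pm[x]\langle h_1\rangle\cdots\langle h_d\rangle$. Its moments of degree below $d$ vanish, and its moment of degree $d$ is $\pm d!\,h_1\cdots h_d$.

Let $d\le k-2$. We claim that a sum of $n$ $d$-differences whose moment of degree $d$ vanishes is a sum of $O(n\log N)$ $(d+1)$-differences.

For $d=0$, replace each $[x]$ by $\langle x\rangle$. For $d\ge1$, deleting the factor $[x]$ costs one $(d+1)$-difference. So does treating one factor as additive, because
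$$\langle h+h'\rangle=\langle h\rangle+\langle h'\rangle+\langle h\rangle\langle h'\rangle .$$
With $h'=-h$, this also moves a minus sign inside a factor.

For $\epsilon\in\{0,1\}$, a bounded number of these steps turns $\langle2h+\epsilon\rangle\langle h'\rangle$ into $\langle h\rangle\langle2h'\rangle+\epsilon\langle1\rangle\langle h'\rangle$. Hence $O(\log N)$ steps turn $\langle h\rangle\langle h'\rangle$ into $\langle1\rangle\langle hh'\rangle$. The whole sum thus becomes a single term $\langle1\rangle^{d-1}\langle h\rangle$, at cost $O(n\log N)$. Its moment $d!\,h$ is zero and $d!$ is invertible, so $h=0$ and the term vanishes. This proves the claim.

Suppose that $u$ vanishes in directions $1,\dots,i-1$. By $(\ast)$ and the claim, $u(i,\cdot)$ is a sum of $\tilde O(\|u\|)$ $(i-1)$-differences. For each of them, choose a cell $t$ with $\lambda_i(t)=x$, and for $j<i$ choose $v_j\in\ker\lambda_j$ with $\lambda_i(v_j)=h_j$. The array $\pm[t]\prod_{j<i}([v_j]-[0])$ has zero line sums in the earlier directions, and gives that difference in direction $i$. Subtract these line sums from $u$. Doing this for $i=1,\dots,k$ yields a list of the required length.

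We now deal with $F$. For $v_j\in\ker\lambda_j$ and $J\subseteq\{1,\dots,k\}$, write $v_J=\sum_{j\in J}v_j$. The cells $t+v_J$, with signs $(-1)^{|J|}$, have zero line sums. If the $v_j$ are random, the line of direction $j$ through $t+v_J$ is uniformly distributed unless $J\subseteq\{j\}$. By a union bound, we can replace each term $t$ of the list by $2^k-1$ terms that each lie on at most one line of $F$.

On each $\ell\in F$, say of direction $i$, pair off terms $t,t'$ of opposite signs until $|u(\ell)|$ remain unpaired. For each pair, take $v_i=t'-t$ and the other $v_j$ at random, and replace the pair by the other $2^k-2$ terms. A line through a new term is either uniformly distributed, or is a line other than $\ell$ through $t$ or $t'$. So we can make the new terms avoid $F$ altogether. ■

**Lemma I.2.** *If $\xi\in\Gamma$ has its integer coordinates in $\{0,\pm1\}$, then $\xi=\sigma(\beta)$ for some $\beta$ that vanishes on $F$ and has $\|\beta\|=O(1)$.*

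**Proof.** Set the coordinates $(i,d)$ in lexicographic order. A $d$-difference in direction $i\ge2$ changes no earlier coordinate and no other integer coordinate. It can change $\sigma_{i,d}$ by $\pm1$ if $d=0$, and by any residue if $d\ge1$. Its base point $x$ can be chosen so that it avoids $F$. ■

The next lemma chooses the cells before $u$ is known.

**Lemma I.3.** *Let $\kappa\ge0$ be an integer vector on the lines. There is a multiset of $\tilde O(\|\kappa\|)$ cells, at most $\kappa(\ell)$ of them on each $\ell\in F$, such that every $u\in\Lambda$ with $|u|\le\kappa$ is the vector of line sums of a signed submultiset.*

**Proof.** Put $n=\lfloor\log N\rfloor$. Let $\xi$ run over the standard generators of $\mathbb Z^{k-1}$, and over $2^j$ times the standard generators of $\mathbb Z_N^g$ for $0\le j\le n$. Choose representatives $\beta_\xi$ by Lemma I.2.

For each line $\ell$, write $\sigma(\ell)=\sum_\xi n_\xi(\ell)\xi$ with coefficients in $\{0,\pm1\}$. Then $y_\ell=\ell-\sum_\xi n_\xi(\ell)\beta_\xi$ lies in $\Lambda$. For $u$ as in the statement,
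$$u=\sum_\ell u(\ell)y_\ell+\sum_\xi n_\xi\beta_\xi,\qquad|n_\xi|\le\|\kappa\|,\qquad\sum_\xi n_\xi\xi=0 .$$
In particular, the coefficients of the generators of $\mathbb Z^{k-1}$ vanish.

Consider one modular coordinate, with representatives $\beta_0,\dots,\beta_n$. We have $\sum n_j2^j=qN$ with $|q|\le2\|\kappa\|$. Write $N=\sum\epsilon_j2^j$ in binary and put $n'_j=n_j-q\epsilon_j$. Since $\sum n_j'2^j=0$,
$$\sum_jn_j\beta_j=q\sum_j\epsilon_j\beta_j+\sum_{j<n}c_j(2\beta_j-\beta_{j+1}),\qquad c_j=\sum_{i\le j}n'_i2^{i-j-1},$$
and the $c_j$ are integers with $|c_j|\le3\|\kappa\|$.

The vectors $\sum\epsilon_j\beta_j$ and $2\beta_j-\beta_{j+1}$ lie in $\Lambda$ and vanish on $F$. For each, take $3\|\kappa\|$ copies of the list given by Lemma I.1. Add $\kappa(\ell)$ copies of the list for each $y_\ell$. ■

## Appendix II: An Absorber

Let $W$ be as in Theorem 5.1, with $\gamma_0\le\gamma_1/2$ sufficiently small. The *boundary* $\partial\Phi$ of a signed or weighted family $\Phi$ of entries gives the total weight occupying each slot.

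An entry $(t,c)$ lies in $k+1$ units: the symbol $c$ and the lines through $t$. The *load* of a family of entries or slots is the largest number of its members in one unit.

A family is *thin* if it meets no closed unit and has load at most $N^{1-\eta}$, for a constant $\eta\in(0,1)$. Each construction below replaces $\eta$ by a smaller constant. We use a bounded number of constructions, and $\gamma_0$ does not depend on $\eta$.

**Lemma II.1.** *For every thin $R\subseteq W$ there is a thin multiset $Q$ of entries such that every admissible $L\subseteq R$ is the boundary of a signed submultiset of $Q$.*

**Proof.** Let $K=N^{1-\eta}$ bound the load of $R$. Let $M$ be a power of two with $N^{1-\eta/2}\le M<2N^{1-\eta/2}$, so that $KN/M\le M$. All entries and all bounds $\kappa$ below are chosen independently of $L$.

*Step 1: removing the cells.* Give each cell of $R$ an open symbol, using each symbol $O(K)$ times, and put these entries in $Q$. Subtract from $L$ the boundaries of those whose cell is in $L$.

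What remains is an admissible vector $w$ that vanishes on cells. Hence $\sum_cw(\ell,c)=0$ for all $\ell$. Also $|w|\le\kappa$, where $\kappa$ vanishes on closed units and has total $O(K)$ in every unit.

*Step 2: routing between symbols.* Choose $M$ open symbols, the *hubs*, and join them as a hypercube. Attach every other open symbol to a hub by a pendant edge, with $O(N/M)$ at each hub. Orient the edges arbitrarily.

For each line $\ell$, choose a random hub $h(\ell)$. Send $w(\ell,c)$ units of flow from $c$ to its hub and then on to $h(\ell)$, correcting the hypercube coordinates in order. Let $u_a(\ell)$ be the net flow on the arc $a$. The amounts arriving at $h(\ell)$ cancel, so
$$w(\cdot,c)=\sum_{a\text{ leaves }c}u_a-\sum_{a\text{ enters }c}u_a.\tag{3}$$

Let $\kappa_a(\ell)$ be the sum of $\kappa(\ell,c)$ over the routes that use $a$. Then $|u_a|\le\kappa_a$ and $\sum_a\kappa_a(\ell)=\tilde O(K)$. A pendant arc has $\|\kappa_a\|=O(K)$.

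A hypercube edge in coordinate $j$ can be crossed in a given sense from $2^{j-1}$ starting hubs, each with probability $2^{-j}$. For such an edge, $\|\kappa_a\|$ therefore has mean $O(KN/M)=O(M)$. It is a sum of independent terms of size $O(K)$. By Chernoff's bound, we can fix the hubs $h(\ell)$ so that $\|\kappa_a\|=O(M)$ for every $a$.

*Step 3: cancelling the syndromes.* By (3) and (A2), $a\mapsto\sigma(u_a)$ is a circulation with values in $\Gamma$. It vanishes on pendant arcs. We use the integrality of flows: a real circulation can be rounded to an integer one, with each value going to its floor or ceiling. Call a circulation *simple* if its values are $0,\pm1$.

Each integer coordinate of $\sigma(u_a)$ is a circulation $z$ bounded by a fixed integer $M'=O(M)$. It is a sum of $M'$ simple circulations: round $z/M'$, subtract, and repeat with $M'-1$.

Each modular coordinate lifts, through the fundamental cycles of a spanning tree of the hypercube, to an integer circulation bounded by $N^2$. Repeated halving and rounding writes this as $\sum_j2^jz_j$, with $O(\log N)$ simple circulations $z_j$.

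Altogether, $\sigma(u_a)=\sum_\nu z_\nu(a)\xi_\nu$. Here the $z_\nu$ are simple, and the list of $O(M)$ elements $\xi_\nu$ does not depend on $L$. By Lemma I.2, choose representatives $\beta_\nu$ of the $\xi_\nu$ with disjoint supports on open lines.

Replace $u_a$ by $u_a-\sum_\nu z_\nu(a)\beta_\nu$, and add $\sum_\nu|\beta_\nu|$ to $\kappa_a$ on every hypercube arc. Equation (3) still holds, and now
$$u_a\in\Lambda,\qquad|u_a|\le\kappa_a,\qquad\|\kappa_a\|=O(M),\qquad\sum_a\kappa_a(\ell)=\tilde O(M).$$

*Step 4: choosing the cells.* Apply Lemma I.3 to each $\kappa_a$ in turn. Let $F$ consist of the closed lines and the $\lfloor\gamma_1N/2\rfloor$ lines that have received the most cells so far.

The $O(N)$ arcs produce $\tilde O(NM)$ cells in all, so a line outside $F$ has received $\tilde O(M)$ of them. One arc adds $\tilde O(M)$ more. While a line is in $F$, it receives at most $\sum_a\kappa_a(\ell)$. Every line thus ends with $\tilde O(M)$ cells, and closed lines receive none.

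For each cell $t$ chosen for an arc $a$ from $c$ to $c'$, put $(t,c)$ and $(t,c')$ in $Q$. A symbol receives $\tilde O(M+KN/M)=\tilde O(M)$ entries, so $Q$ is thin.

If $\pi f=u_a$, then $\sum_tf(t)\big((t,c)-(t,c')\big)$ has boundary $u_a$ at $c$, $-u_a$ at $c'$, and zero on cells. By (3), these boundaries sum to $w$. ■

It remains to remove the signs. The entries form the group $\mathbb Z_N^3$. Put $G_0=\{(0,0)\}\times\mathbb Z_N$ and $G_i=\ker\lambda_i\times\{0\}$. Any two of these subgroups intersect trivially. Viewed as sets of entries, the slots are the cosets of the $G_i$, and the units are the cosets of the sums $G_i+G_j$ with $i\ne j$.

A *cube* has corners $x+v_J$ for $J\subseteq\{0,\dots,k\}$, where $v_j\in G_j$. With signs $(-1)^{|J|}$, its boundary is zero. We consider three kinds of *request*:

- **(a)** given a slot $x+G_i$, choose an entry $x+v_i$ in it;
- **(b)** given an entry $x$, choose a cube based at $x$;
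- **(c)** given distinct entries $x$ and $x+v_i$ with $v_i\in G_i$, choose a cube with this $x$ and $v_i$.

The given slots and entries are the *roots*. An index $m$ is *free* if $v_m$ is to be chosen. The *new* slots of an answer are its slots $x+v_J+G_j$ such that $j\notin J$ and $J$ contains a free index.

**Lemma II.2.** *Suppose that the roots of a list of requests are thin, counted with multiplicity. Let $Y$ be a thin set of slots that includes those of the roots. Then the requests have a thin family of answers whose new slots are all distinct and lie in $W\setminus Y$.*

**Proof.** If the roots have load at most $N^{1-\eta}$, there are $O(N^{2-\eta})$ requests. We answer them in turn. Call a unit *full* once it contains $N^{1-\eta/2}$ entries of earlier answers. There are always $O(N^{1-\eta/2})$ full units.

We let an answer meet a full unit only if one of its roots lies in that unit. The load then stays $O(N^{1-\eta/2})$.

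Choose the free vectors uniformly at random. A unit through an entry of the answer either contains a root, or is uniformly distributed among $N$ parallel units. The probability that a unit of the second kind is closed or full is $O(\gamma_0)$.

Consider a new slot $x+v_J+G_j$ and a free index $m\in J$. Given the other vectors, this slot is uniformly distributed among $N$ slots of one coset of $G_j+G_m$. If that unit is open, only $O(\gamma_0N)$ of these slots are outside $W$, in $Y$, or already used.

Finally, two new slots of the same answer coincide with probability at most $1/N$. A union bound shows that a valid answer exists when $\gamma_0$ is small. ■

To *exchange* a signed root of kind (b), or two oppositely signed roots of kind (c), is to replace them by the other corners of their cube, signed so as to preserve the boundary. Each slot of such a cube is occupied by exactly two corners, which are adjacent. The replacements therefore have three properties.

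- **(E1)** A new slot has one positive and one negative occupant.
- **(E2)** The slot shared by two roots has no occupant.
- **(E3)** Any other slot of a root has exactly one occupant. It has the sign of that root, and its other slots are new.

**Lemma II.3.** *For every thin $R\subseteq W$ there is a thin admissible $A\subseteq W\setminus R$ such that $A\cup L$ has an exact cover for every admissible $L\subseteq R$.*

**Proof.** Take $Q$ from Lemma II.1. Form a family with one positive and one negative *member* for each element of $Q$. Equal entries may occur as different members.

We first arrange that members of opposite signs can be paired in only a few ways. At a slot $s$ occupied by $m\ge1$ elements of $Q$, take a Beneš network with $m$ inputs and $m$ outputs. This is a digraph of bounded degree with $O(m\log 2m)$ nodes. In it, any $j$ inputs can be joined to any $j$ outputs by vertex-disjoint paths.

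Identify its inputs with the positive members at $s$, and its outputs with the negative ones. For each inner node, add a positive and a negative copy of some element of $Q$ at $s$. Use each element $O(\log N)$ times, so that the family stays thin.

For each arc, *link* the positive member of its tail to the negative member of its head, at the slot $s$. Also link the two copies belonging to an inner node to each other, at each of their other slots. Every member is in $O(1)$ links.

Given $L$, start from the signed submultiset of Lemma II.1. At each slot it has at least as many positive members as negative ones. Join the negative ones to positive ones by disjoint paths, and add both copies for each inner node on these paths. We obtain a subfamily $\Phi$ with $\partial\Phi=L$, and a set of *active* links between its members. At each slot, every negative occupant in $\Phi$ is in exactly one active link, and every positive occupant is in at most one.

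We now choose cubes in three stages, independently of $L$. Each use of Lemma II.2 takes $Y$ to consist of $R$ and all slots occupied so far.

1. Exchange every member, and then exchange every resulting member. For an original member $p$ and a slot $s$ of $p$, exactly one descendant $p^s$ now occupies $s$. It has the sign of $p$, and we call it *near*.

   Write $p^s=y+v_i$ in its second-round cube. Each other slot $s'=p^s+G_j$ of $p^s$ has one further occupant, $r_{s'}=y+v_i+v_j$, which has the opposite sign and is not near. A second-round cube contains at most one near member, so the members $r_{s'}$ are all different.

2. For each link at $s$, between a positive $p$ and a negative $q$, choose a cube with roots $p^s$ and $q^s$. For each slot $s'\ne s$ of $q^s$, one negative replacement $q'$ occupies $s'$.

3. For each such link and each such $s'$, choose a cube with roots $r_{s'}$ and $q'$.

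The roots in stages 2 and 3 are thin because every member has $O(1)$ links. The two roots of each request are distinct entries, by (E3).

Let $\mathcal N$ consist of the negative members present after stage 1 and the negative replacements in stages 2 and 3, except for the near members and the members $q'$. No member of $\mathcal N$ occupies an original slot.

Moreover, no two members of $\mathcal N$ share a slot. By (E1)–(E3), a new slot starts with one negative occupant, and gains another only through a negative root. A slot of a negative near member has no occupant in $\mathcal N$ at all. Each other slot of a member $q'$ loses $q'$ and gains one negative occupant, because $q'$ is a root of exactly one cube.

Hence $A$, the set of slots occupied by $\mathcal N$, is a disjoint union of the slot sets of entries. It is admissible, thin and contained in $W\setminus R$.

Given $L$, carry out stage 1 on $\Phi$. Then perform the exchanges of stages 2 and 3 for the active links. All the required roots are present, and none is needed twice. The result $\Phi'$ has boundary $L$, and all its negative members lie in $\mathcal N$.

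Take the positive members of $\Phi'$ together with the members of $\mathcal N$ outside $\Phi'$, all with positive sign. Their boundary is $L+A$, so they form an exact cover of $A\cup L$. ■

## Appendix III: Proof of Theorem 5.1

We use the following case of Theorem 1.2 of Ehard, Glock and Joos (2020).

> Let $r\ge2$, let $\varepsilon=1/(100r^2)$, and let $\Delta$ be large. Consider an $r$-uniform hypergraph with degrees at most $\Delta$, codegrees at most $\Delta^{1/2}$, and at most $\exp(\Delta^{\varepsilon^2})$ edges. Let at most $\exp(\Delta^{\varepsilon^2})$ sets of edges be given, each of size at least $\Delta^{3/2}$. Then some matching contains $(1\pm\Delta^{-\varepsilon})|E|/\Delta$ edges of every given set $E$.

Our vertices are slots and our edges are entries. So $r=k+1$, and all codegrees are at most one.

**A reserve.** The $N$ entries that occupy a slot $s\in W$ share no other slot. Their other slots lie in the units that contain $s$, and these units are open. Hence all but $O(\gamma_0N)$ of these entries have all their slots in $W$.

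Put each slot of $W$ in $R_0$ independently with probability $N^{-\varepsilon/(3k)}$. By Chernoff's bound, we can fix a thin $R_0$ such that every $s\in W$ is occupied by at least $\frac12N^{1-\varepsilon/3}$ entries whose other slots are in $R_0$.

Requests of kind (a) extend $R_0$ to a thin set $R\subseteq W$ that has an exact cover, and so is admissible. Take $A$ from Lemma II.3. Then $W'=W\setminus(R\cup A)$ is admissible.

Let $H$ be the set of entries with all their slots in $W'$. Each slot of $W'$ is occupied by at least $(1-\theta)N$ entries of $H$, where $\theta=O(\gamma_0)$. We take $\gamma_0$ small enough that $\theta\le1/(16k)$.

**A fractional cover.** Call a real vector $w$ on the slots *balanced* if it satisfies (A1) and, for each $c$, the vector $w(\cdot,c)$ has the same total $w(c)$ in every direction. Admissible vectors and boundaries are balanced.

Write $w(\ell)$ for the common value in (A1), and put $w_*=\sum_tw(t)=\sum_cw(c)$. Define weights on the entries by
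$$\Psi w(t,c)=\frac{w(t)+\sum_{\ell\ni t}w(\ell,c)}N-\frac{\sum_{\ell\ni t}w(\ell)+(k-1)w(c)}{N^2}+\frac{(k-1)w_*}{N^3}.$$
Summing over $c$ gives $w(t)$. Summing over $t\in\ell$ gives $w(\ell,c)$, because $\ell$ meets every line of another direction once. Thus
$$\partial\Psi w=w,\qquad\|\Psi w\|_\infty\le4k\|w\|_\infty/N .$$

Put $w_0=W'-\partial(1_H/N)$ and $w_{n+1}=w_n-\partial(1_H\Psi w_n)$. These vectors are balanced and supported on $W'$, and $\|w_0\|_\infty\le\theta$.

At a slot of $W'$, the value of $w_{n+1}$ is the sum of $\Psi w_n$ over at most $\theta N$ entries outside $H$. So $\|w_{n+1}\|_\infty\le\frac14\|w_n\|_\infty$. It follows that
$$\psi=1_H\Big(\frac1N+\sum_{n\ge0}\Psi w_n\Big)$$
has values in $[0,2/N]$ and satisfies $\partial\psi=W'$.

**Covering almost everything.** Keep each entry independently with probability $N\psi/2$. By Chernoff's bound, we can fix an outcome in which every slot of $W'$ has degree $N/2\pm N^{2/3}$. Apply the quoted theorem with $\Delta=N/2+N^{2/3}$. For each open unit, the kept entries in that unit form one of the given sets.

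Fix an open unit, and a subgroup $G_i$ whose cosets partition it. If $n$ of these cosets are slots of $W'$, then $n\ge N/2$, and the unit has $n(N/2\pm N^{2/3})$ kept entries. The matching therefore covers $(1-O(N^{-\varepsilon}))n$ of these slots. So the uncovered part of $W'$ has load $O(N^{1-\varepsilon})$.

**Covering the rest.** Treat the $O(N^{2-\varepsilon})$ uncovered slots $s\in W'$ in turn. Call a unit full once it contains $N^{1-\varepsilon/2}$ entries chosen in this step. Give $s$ an entry whose other slots are unused slots of $R_0$, and which lies in no full unit except those containing $s$.

As in Lemma II.2, both the number of full units and the load stay $O(N^{1-\varepsilon/2})$. Each full unit that does not contain $s$ excludes at most one candidate. So does each slot of $R_0$ already used in a unit that contains $s$. There are at least $\frac12N^{1-\varepsilon/3}$ candidates, so one is always available.

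The slots of $W$ still uncovered form a set $A\cup L$ with $L\subseteq R$. The sets $W$ and $A$ are admissible, and so is the set of covered slots. Hence $L$ is admissible, and Lemma II.3 completes the exact cover. ■
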